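\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bld}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecc}{vec}

\begin{document}

\title[Spectral bounds of guaranteed accuracy]
{Spectral Bounds of Guaranteed Accuracy for Stochastic Kronecker Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For $d$-by-$d$ matrices $B_i$, the spectral radius of
$\sum_i\overline{B}_i\otimes B_i$ is determined, up to the factor
$(2^{1/d}-1)^2$, from the first $d$ second-moment matrices of the associated
bi-linear stochastic system. No estimate based on these matrices can guarantee a
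better factor, and the first $d-1$ of them guarantee none. The estimate belongs to
a family of bounds that refines those of Lototsky and includes bounds on the
spectral abscissa in continuous time.
\end{abstract}

\maketitle

\section{Introduction}

A linear map on $d$-by-$d$ complex matrices becomes a $d^2$-by-$d^2$ matrix once
each $X$ is replaced by the vector $\vecc(X)$ of its stacked columns. The basic
instance is
\begin{equation}
\label{vec}
\vecc(BXB^*)=(\overline{B}\otimes B)\vecc(X),
\end{equation}
where $\otimes$ is the Kronecker product, the bar is complex conjugation, and $B^*$
is the conjugate transpose.

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm,
$\bld{\rho}$ is the {\tt spectral radius}, and $\bld{\alpha}$ is the
{\tt spectral abscissa} (the largest real part of an eigenvalue). The eigenvalues
of a Hermitian $d$-by-$d$ matrix $H$ are $\lambda_1(H)\le\dots\le\lambda_d(H)$, and
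$H\ge0$ means $\lambda_1(H)\geq 0$.

For $A,B_1,\dots,B_m\in\bC^{d\times d}$, the discrete-time and continuous-time
{\tt stochastic Kronecker sums} are
\[
D_{A,B}=\overline{A}\otimes A+\sum_{i=1}^m\overline{B}_i\otimes B_i,\qquad
C_{A,B}=\overline{A}\otimes I+I\otimes A+\sum_{i=1}^m\overline{B}_i\otimes B_i .
\]
With $N_{A,B}=A^*A+\sum_iB_i^*B_i$ and $M_{A,B}=A+A^*+\sum_iB_i^*B_i$,
Lototsky \cite[Theorem 1.1]{L} proved that
\begin{equation}
\label{old}
\begin{split}
\lambda_1(N_{A,B})&\le\bld{\rho}(D_{A,B})\le\lambda_d(N_{A,B}),\\
\lambda_1(M_{A,B})&\le\bld{\alpha}(C_{A,B})\le\lambda_d(M_{A,B}),
\end{split}
\end{equation}
and showed by an example that the error can be arbitrarily large. The purpose of
this paper is to refine \eqref{old}, still using only Hermitian matrices of size
$d$, so that the error is known in advance and does not depend on $A$ or $B_i$.

The bounds use the {\tt second-moment matrices} $N(j)$ and $P(t)$, defined by
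$N(0)=P(0)=I$ and
\begin{align}
\label{Nj}
N(j+1)&=A^*N(j)A+\sum_{i=1}^mB_i^*N(j)B_i,\\
\label{Pt}
P'(t)&=A^*P(t)+P(t)A+\sum_{i=1}^mB_i^*P(t)B_i .
\end{align}
Thus $N(1)=N_{A,B}$ and $P'(0)=M_{A,B}$. For integers $1\le k\le d$ and $n\ge k$,
put
\[
c_j=c_j(n,k)=\binom{n}{j}\binom{n-j-1}{k-j-1},\qquad j=0,\dots,k-1,
\]
and let $q=q_{n,k}\in(0,1]$ be the positive root of
\begin{equation}
\label{q}
\sum_{j=0}^{k-1}c_j\,q^{n-j}=1 .
\end{equation}
To a sequence of matrices $Y_j\ge0$ with $Y_0=I$, attach the Hermitian matrix
\begin{equation}
\label{H}
H(z)=Y_n-\sum_{j=0}^{k-1}c_j\,(qz)^{n-j}\,Y_j,\qquad z\ge0 .
\end{equation}
Here $H(0)\ge0$, and $H(z)-H(z')\ge c_0q^n\big((z')^n-z^n\big)I$ for $z'>z$. Hence
$\lambda_i(H(z))$ decreases strictly to $-\infty$ and has exactly one zero
$z_i\geq 0$. The numbers $z_1\le\dots\le z_d$ will be called the {\tt roots} of
the sequence $Y_j$.

The following theorem is the main result.

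\begin{theorem}
\label{th-main}
Let $A,B_1,\dots,B_m\in\bC^{d\times d}$, $1\le k\le d$, $n\ge k$, and $q=q_{n,k}$.

{\rm(a)} For an integer $h\ge1$, let $z_i$ be the roots of $Y_j=N(jh)$, and put
$\nu_i=z_i^{1/h}$. Then
\begin{gather}
\label{D1}
\lambda_1(N_{A,B})\le\nu_1\le\bld{\rho}(D_{A,B})\le\nu_d\le\lambda_d(N_{A,B}),\\
\label{D2}
\bld{\rho}(D_{A,B})\ge q^{2/h}\,\nu_k .
\end{gather}

{\rm(b)} For a real $h>0$, let $z_i$ be the roots of $Y_j=P(jh)$. They are
positive, and the numbers $\mu_i=h^{-1}\ln z_i$ satisfy
\begin{gather}
\label{C1}
\lambda_1(M_{A,B})\le\mu_1\le\bld{\alpha}(C_{A,B})\le\mu_d\le\lambda_d(M_{A,B}),\\
\label{C2}
\bld{\alpha}(C_{A,B})\ge\mu_k-\frac2h\ln\frac1q .
\end{gather}
\end{theorem}

For $n=k=h=1$ we have $q=1$ and $H(z)=N_{A,B}-zI$, and part (a) is the first line
of \eqref{old}. For every choice of the parameters, the new intervals lie inside
those of \eqref{old}. For $k=d$, the same number bounds the spectral radius, or
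abscissa, from both sides.

\begin{corollary}
\label{cor}
If $k=d$, then
\begin{equation}
\label{two}
q^{2/h}\nu_d\le\bld{\rho}(D_{A,B})\le\nu_d,\qquad
\mu_d-\frac2h\ln\frac1q\le\bld{\alpha}(C_{A,B})\le\mu_d .
\end{equation}
Here $q=2^{1/d}-1$ if $n=d$, and $q\ge(2eL)^{-1/(L-1)}$ if $n=Ld$ with an integer
$L\ge2$.
\end{corollary}

For instance, let $q=2^{1/d}-1$, and let $\nu$ be the least non-negative number
such that
\[
N(d)\le\sum_{j=0}^{d-1}\binom dj(q\nu)^{d-j}N(j).
\]
Then $(2^{1/d}-1)^2\,\nu\le\bld{\rho}(D_{A,B})\le\nu$. More generally,
$O\big(d\,\varepsilon^{-1}\ln\varepsilon^{-1}\big)$ steps of the recursion
\eqref{Nj} give $\bld{\rho}(D_{A,B})$ with relative error $\varepsilon<1/2$,
whatever the matrices are. The next theorem says in what sense \eqref{two} is
optimal.

\begin{theorem}
\label{th-opt}
Let $d\ge2$.

{\rm(a)} For every $n\ge d$ and every admissible $h$, each of the two lower bounds
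in \eqref{two} fails for some matrices if the constant $q^{2/h}$ is increased or,
respectively, the constant $\frac2h\ln\frac1q$ is decreased.

{\rm(b)} Suppose that a number $\kappa\ge0$ and an arbitrary real function $f$
satisfy
\[
\kappa f\big(N(1),\dots,N(\ell)\big)\le\bld{\rho}(D_{A,B})
\le f\big(N(1),\dots,N(\ell)\big)
\]
for all $m$ and all $A,B_1,\dots,B_m\in\bC^{d\times d}$. If $\ell=d$, then
$\kappa\le(2^{1/d}-1)^2$. If $\ell<d$, then $\kappa=0$.
\end{theorem}

Several earlier results are related. The number $\bld{\rho}(D_{A,B})$ is the
spectral radius of a completely positive map, and its square root is the outer
spectral radius of \cite{Pa}. It is given exactly by Gelfand's formula
$\inf_j\lambda_d(N(j))^{1/j}$, and by the Wielandt--Friedland formula, which
minimizes the upper bound in \eqref{old} over all simultaneous similarities; see
\cite[Section 3.1]{BSS} and \cite[Theorem 1.7]{Pa}. Neither a fixed $j$ nor a fixed
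similarity gives a bounded relative error. Morris \cite[Theorem 1.2]{Mo}, following
Bochi \cite{Bo}, obtained an explicit lower bound from products of length $d$.
Section~\ref{secEx} shows that the lower bound in \eqref{two} is at least as large
as the second-moment case of his, and that his bound can be an arbitrarily small
fraction of $\bld{\rho}(D_{A,B})$.

Inequalities \eqref{D1} and \eqref{C1} follow from the standard Collatz--Wielandt
argument; the new content is in \eqref{D2}, \eqref{C2}, and Theorem~\ref{th-opt}.
The model for \eqref{two} is Cauchy's upper bound for the zeros of a polynomial
together with Birkhoff's converse \cite{Bi}, in which the number $2^{1/d}-1$
already appears.

The proof rests on an inequality of Cayley--Hamilton type. Its simplest case is
\begin{equation}
\label{CH0}
\sqrt{\bld{u}^*N(d)\bld{u}}\le\sum_{j=0}^{d-1}\binom dj\,
\bld{\rho}(D_{A,B})^{(d-j)/2}\sqrt{\bld{u}^*N(j)\bld{u}},\qquad \bld{u}\in\bC^d .
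\end{equation}
If all $B_i$ vanish, then \eqref{CH0} follows from the Cayley--Hamilton theorem for
$A$; estimates of this kind for powers of one matrix go back to Pt\'ak \cite{Pt}
and Young \cite{Y}. In general the characteristic polynomial of $D_{A,B}$ has
degree $d^2$, and the numbers $\bld{u}^*N(j)\bld{u}$ need not satisfy a linear
recurrence of order $d$. Nevertheless, \eqref{CH0} holds with the same constants.
The role of a flag of invariant subspaces is taken by a chain of convex sets.

Section~\ref{secDT} establishes this inequality and the discrete-time bounds.
Section~\ref{secCT} treats continuous time. Section~\ref{secEx} contains examples,
the proof of Theorem~\ref{th-opt}, and an extension of a theorem of Pt\'ak.

\section{Bounds for the Discrete-Time Stochastic Kronecker Sum}
\label{secDT}

Write $B_0=A$ and $\rho=\bld{\rho}(D_{A,B})$, and introduce the mutually adjoint
maps
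\[
\Phi(X)=\sum_{i=0}^mB_iXB_i^*,\qquad \Phi^\dagger(Y)=\sum_{i=0}^mB_i^*YB_i .
\]
Both preserve the order of Hermitian matrices and, by \eqref{vec}, have spectral
radius $\rho$. Also, $N(j)=(\Phi^\dagger)^j(I)$. These maps describe the system
\[
\bld{x}(j+1)=A\bld{x}(j)+\sum_{i=1}^m\xi_{j+1,i}\,B_i\bld{x}(j),
\]
in which the real random variables $\xi_{j,i}$ have mean $0$ and variance $1$ and
are independent of each other and of $\bld{x}(0)$. Indeed, if
$X=\bE\,\bld{x}(0)\bld{x}(0)^*$, then $\bE\,\bld{x}(j)\bld{x}(j)^*=\Phi^j(X)$ and
$\bE|\bld{x}(j)|^2=\tr\big(XN(j)\big)$.

\begin{proposition}
\label{prop-CH}
Let $1\le k\le d$, and let $V\subset\bC^d$ be a subspace of dimension $d-k+1$.
There is a matrix $X\ge0$, with trace $1$ and range in $V$, such that for every
$Y\ge0$ the numbers $r(j)=\tr\big(Y\Phi^j(X)\big)$ satisfy
\begin{equation}
\label{CH}
\sqrt{r(n)}\le\sum_{j=0}^{k-1}c_j(n,k)\,\rho^{(n-j)/2}\sqrt{r(j)},\qquad n\ge k .
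\end{equation}
\end{proposition}

For $k=d$ the subspace is a line, so $X=\bld{u}\bld{u}^*$ with a prescribed unit
vector $\bld{u}$; taking $n=d$ and $Y=I$ gives \eqref{CH0}. The proof needs two
lemmas.

Let $E$ be the closed unit ball of $\bC^d$. A {\tt body} is a non-empty compact
convex set $K\subset\bC^d$ such that $\zeta K\subset K$ for all complex $\zeta$
with $|\zeta|\le1$; its interior may be empty. A body $K$ is {\tt $r$-round} with
radius $t\ge0$ if $K\subset tE$ and either $t=0$ or $K\supset tE\cap W$ for some
complex subspace $W$ of dimension $r$. In particular, the only $(d+1)$-round body
is $\{0\}$.

\begin{lemma}
\label{lem-round}
Let $K$ be an $r$-round body with radius $t$, and let $L\subset tE$ be a body.
There is an $(r+1)$-round body $K'$ such that
\[
L\subset K+K',\qquad K'\subset K+L .
\]
\end{lemma}

\begin{proof}
If $t=0$, take $K'=\{0\}$. Otherwise let $W$ be as in the definition, let $\Pi$ be
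the orthogonal projection onto $W$, and put
\[
t'=\max_{\bld{u}\in L}|\bld{u}-\Pi\bld{u}|,\qquad K'=(K+L)\cap t'E .
\]
If $\bld{u}\in L$, then $\pm\Pi\bld{u}\in tE\cap W\subset K$, and so
$\bld{u}-\Pi\bld{u}\in K'$. Both inclusions follow.

It remains to show that $K'$ is $(r+1)$-round with radius $t'$, and we may assume
$t'>0$. Take $\bld{u}\in L$ attaining the maximum, and write
$\bld{u}=\bld{a}+t'\bld{e}$, where $\bld{a}\in W$, $\bld{e}\perp W$, and
$|\bld{e}|=1$. Let $\bld{x}=\bld{v}+\zeta\bld{e}$, with $\bld{v}\in W$, be any
vector of the $(r+1)$-dimensional space $W+\bC\bld{e}$ such that $|\bld{x}|\le t'$.
Then
\[
\bld{x}=\frac{\zeta}{t'}\,\bld{u}+\Big(\bld{v}-\frac{\zeta}{t'}\,\bld{a}\Big).
\]
The first term is in $L$, because $|\zeta|\le t'$. The second is in $W$, and by the
Cauchy--Schwarz inequality its norm is at most
\[
\frac{|\bld{v}|\,t'+|\zeta|\,|\bld{a}|}{t'}
\le\frac{\sqrt{|\bld{v}|^2+|\zeta|^2}\,\sqrt{(t')^2+|\bld{a}|^2}}{t'}
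=\frac{|\bld{x}|\,|\bld{u}|}{t'}\le t .
\]
So the second term is in $K$, and $\bld{x}\in K'$.
\end{proof}

The numbers $c_j$ come from Lagrange interpolation at $0,\dots,k-1$: if $p$ is a
polynomial of degree less than $k$ and $n\ge k$, then
\begin{equation}
\label{Lag}
p(n)=\sum_{j=0}^{k-1}p(j)\prod_{\substack{0\le l<k\\ l\ne j}}\frac{n-l}{j-l}
=\sum_{j=0}^{k-1}(-1)^{k-1-j}c_j(n,k)\,p(j).
\end{equation}

\begin{lemma}
\label{lem-seq}
Let $g_0,\dots,g_k$ be sequences of non-negative numbers such that $g_k\equiv0$
and, for $0\le l<k$ and $j\ge0$,
\begin{equation}
\label{gg}
g_{l+1}(j)\le g_l(j)+g_l(j+1),\qquad g_l(j+1)\le g_l(j)+g_{l+1}(j).
\end{equation}
Then $g_0(n)\le\sum_{j=0}^{k-1}c_j(n,k)\,g_0(j)$ for all $n\ge k$.
\end{lemma}

\begin{proof}
Let $p$ be the polynomial of degree less than $k$ with $p(j)=(-1)^{k-1-j}g_0(j)$
for $0\le j<k$, and write $\Delta p(j)=p(j+1)-p(j)$. The first inequality in
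\eqref{gg} and induction on $l$ give
\[
g_l(j)\le(-1)^{k-1-l-j}\Delta^lp(j),\qquad l+j\le k-1 .
\]
We claim that $g_l(j)\le\Delta^lp(j)$ whenever $0\le l\le k$ and $l+j\ge k-1$. This
has just been shown for $l+j=k-1$, and both sides vanish for $l=k$. These two cases
cover $j=0$. The others follow by induction on $j$: if $l<k$ and $l+j\ge k-1$, then
\[
g_l(j+1)\le g_l(j)+g_{l+1}(j)\le\Delta^lp(j)+\Delta^{l+1}p(j)=\Delta^lp(j+1).
\]
In particular $g_0(n)\le p(n)$, and \eqref{Lag} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-CH}]
We begin with a standard change of basis; see \cite[Theorem 1.9]{Pa}, where it is
attributed to Popescu. Fix $\sigma>\rho$. The matrix
$G=\sum_{j\ge0}\sigma^{-j}\Phi^j(I)$ satisfies $G\ge I$ and
$\Phi(G)=\sigma(G-I)$. Therefore the matrices $T_i=\sigma^{-1/2}G^{-1/2}B_iG^{1/2}$
satisfy
\begin{equation}
\label{contr}
\sum_{i=0}^mT_iT_i^*\le I .
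\end{equation}
For a seminorm $s$ on $\bC^d$, define the seminorm
\[
(\cT s)(\bld{y})=\Big(\sum_{i=0}^m s(T_i^*\bld{y})^2\Big)^{1/2}.
\]
By the triangle inequality in $\mathbb{R}^{m+1}$ and by \eqref{contr},
\begin{equation}
\label{Tprop}
s\le s'+s''\ \Rightarrow\ \cT s\le\cT s'+\cT s'',\qquad
s\le t\,|\cdot|\ \Rightarrow\ \cT s\le t\,|\cdot| .
\end{equation}
Recall that the support function $s_K(\bld{y})=\max_{\bld{x}\in K}|\bld{y}^*\bld{x}|$
gives a bijection between bodies and seminorms, that $s_{K+L}=s_K+s_L$, and that
$K\subset L$ if and only if $s_K\le s_L$.

Let $\Pi$ be the orthogonal projection onto $G^{-1/2}V$. The body
$K_0=E\cap G^{-1/2}V$ is $(d-k+1)$-round, and its support function is
$s_0(\bld{y})=|\Pi\bld{y}|$. Suppose that, for some $l<k$, a $(d-k+1+l)$-round body
$K_l$ with radius $t_l$ and support function $s_l$ has been constructed. By
\eqref{Tprop}, the body with support function $\cT s_l$ lies in $t_lE$.
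Lemma~\ref{lem-round} then gives a $(d-k+2+l)$-round body $K_{l+1}$ whose support
function $s_{l+1}$ satisfies
\begin{equation}
\label{chain}
s_{l+1}\le s_l+\cT s_l,\qquad \cT s_l\le s_l+s_{l+1}.
\end{equation}
The body $K_k$ is $(d+1)$-round, so $s_k=0$.

Fix $\bld{v}\in\bC^d$ and put $g_l(j)=(\cT^js_l)(G^{1/2}\bld{v})$. Applying $\cT^j$
to \eqref{chain} and using \eqref{Tprop}, we obtain \eqref{gg}. The operation $\cT$
takes a seminorm of the form $(\bld{y}^*Z\bld{y})^{1/2}$, $Z\geq 0$, to the
seminorm of the same form with the matrix $\sum_iT_iZT_i^*$. Hence
\[
g_0(j)^2=\sigma^{-j}\,\bld{v}^*\Phi^j(X_\sigma)\bld{v},\qquad
X_\sigma=G^{1/2}\,\Pi\,G^{1/2},
\]
and the range of $X_\sigma$ is $V$. Lemma~\ref{lem-seq} now gives \eqref{CH} for
$X=X_\sigma$ and $Y=\bld{v}\bld{v}^*$, with $\sigma$ in place of $\rho$. An
arbitrary $Y\ge0$ is a sum of $d$ matrices of the form $\bld{v}\bld{v}^*$, and the
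same inequality for $Y$ follows from the triangle inequality in $\mathbb{R}^d$.

Finally, the matrices $X_\sigma/\tr X_\sigma$ lie in a compact set and do not
depend on $Y$ or $n$. Any limit point $X$ of them as $\sigma\downarrow\rho$ has the
required properties.
\end{proof}

\begin{theorem}
\label{th-DT}
For $1\le k\le d$ and $n\ge k$, the roots of the sequence $Y_j=N(j)$ satisfy
\[
\lambda_1(N_{A,B})\le z_1\le\rho\le z_d\le\lambda_d(N_{A,B}),\qquad
\rho\ge q^2z_k .
\]
\end{theorem}

\begin{proof}
Put $\gamma=\lambda_1(N_{A,B})$, $\beta=\lambda_d(N_{A,B})$, and
$\theta_j=c_jq^{n-j}$. The positive numbers $\theta_j$ add up to $1$, so
\begin{equation}
\label{Hconv}
H(z)=\sum_{j=0}^{k-1}\theta_j\big(N(n)-z^{n-j}N(j)\big).
\end{equation}
Applying $(\Phi^\dagger)^j$ to $\gamma I\le N(1)\le\beta I$ gives
$\gamma N(j)\le N(j+1)\le\beta N(j)$. Hence $H(\gamma)\ge0\ge H(\beta)$, that is,
$\gamma\le z_1$ and $z_d\le\beta$.

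By the Perron--Frobenius theorem for positive maps \cite{EH}, there is a matrix
$X_0\ge0$ with $\tr X_0=1$ and $\Phi(X_0)=\rho X_0$. Then
$\tr\big(X_0N(j)\big)=\rho^j$, and \eqref{Hconv} gives
$\tr\big(X_0H(\rho)\big)=0$. So $\lambda_1(H(\rho))\le0\le\lambda_d(H(\rho))$, that
is, $z_1\le\rho\le z_d$.

For the last inequality, write $z=z_k$; we may assume $z>0$. Since
$\lambda_k(H(z))=0$, the quadratic form of $H(z)$ is non-negative on a subspace $V$
of dimension $d-k+1$. Take $X$ from Proposition~\ref{prop-CH} and $Y=I$, so that
$r(j)=\tr\big(XN(j)\big)$ and $r(0)=1$. From $\tr\big(XH(z)\big)\ge0$,
\[
r(n)\ge\sum_{j=0}^{k-1}\theta_jz^{n-j}r(j)>0 .
\]
On the other hand, \eqref{CH} and the Cauchy--Schwarz inequality give
\[
r(n)\le\Big(\sum_{j=0}^{k-1}\theta_jz^{n-j}r(j)\Big)
\Big(\sum_{j=0}^{k-1}\theta_j\Big(\frac{\rho}{q^2z}\Big)^{n-j}\Big).
\]
The last factor is therefore at least $1$, which forces $\rho\ge q^2z$.
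\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}{\rm(a)}]
Apply Theorem~\ref{th-DT} to the family of all $(m+1)^h$ products
$B_{i_1}\cdots B_{i_h}$. For this family, $\Phi$, $\rho$, and $N(j)$ are replaced
by $\Phi^h$, $\rho^h$, and $N(jh)$. It remains to use
$\gamma^hI\le N(h)\le\beta^hI$ and to take $h$-th roots.
\end{proof}

\section{Bounds for the Continuous-Time Stochastic Kronecker Sum}
\label{secCT}

Let $w_1,\dots,w_m$ be independent standard Brownian motions. The solution of the
It\^o equation
\[
d\bld{x}(t)=A\bld{x}(t)\,dt+\sum_{i=1}^mB_i\bld{x}(t)\,dw_i(t),\qquad
\bld{x}(0)=\bld{u},
\]
is $\bld{x}(t)=U(t)\bld{u}$, where $U(t)$ is a random matrix with square-integrable
entries. By \cite[Proposition 3.2]{L}, for all $\bld{u},\bld{v}\in\bC^d$ and
$t\geq 0$,
\begin{gather}
\label{cov}
\vecc\big(\bE\,U(t)\bld{u}\bld{v}^*U(t)^*\big)=e^{tC_{A,B}}\vecc(\bld{u}\bld{v}^*),\\
\label{mom}
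e^{t\lambda_1(M_{A,B})}|\bld{u}|^2\le\bE|U(t)\bld{u}|^2
\le e^{t\lambda_d(M_{A,B})}|\bld{u}|^2 .
\end{gather}
Sampling the solution at multiples of $h$ leads back to discrete time.

\begin{proposition}
\label{prop-CT}
For every $h>0$ there is a finite family of $d$-by-$d$ matrices whose discrete-time
stochastic Kronecker sum is $e^{hC_{A,B}}$ and whose second-moment matrices
\eqref{Nj} are $P(jh)$, $j\geq 0$. Moreover,
\begin{equation}
\label{Pbound}
e^{h\lambda_1(M_{A,B})}I\le P(h)\le e^{h\lambda_d(M_{A,B})}I .
\end{equation}
\end{proposition}

\begin{proof}
The matrix $C_{A,B}$ represents the map
$\mathcal{L}(X)=AX+XA^*+\sum_iB_iXB_i^*$. By \eqref{cov} and linearity,
$e^{t\mathcal{L}}(X)=\bE\,U(t)XU(t)^*$ for all $X$. Equation \eqref{Pt} reads
$P'=\mathcal{L}^\dagger(P)$, where $\mathcal{L}^\dagger$ is the adjoint map. So
$P(t)=e^{t\mathcal{L}^\dagger}(I)=\bE\,U(t)^*U(t)$, and \eqref{Pbound} follows from
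\eqref{mom}.

Let $\eta_0,\dots,\eta_\ell$ be an orthonormal basis of the span of the entries of
$U(h)$ in the space of square-integrable complex random variables. Then
$U(h)=\sum_i\eta_iR_i$ with non-random matrices $R_i$, and
$e^{h\mathcal{L}}(X)=\sum_iR_iXR_i^*$. Consequently
$e^{hC_{A,B}}=\sum_i\overline{R}_i\otimes R_i$ and
$P\big((j+1)h\big)=\sum_iR_i^*P(jh)R_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}{\rm(b)}]
The spectral radius of $e^{hC_{A,B}}$ is $e^{h\bld{\alpha}(C_{A,B})}$. Therefore
Theorem~\ref{th-DT} and Proposition~\ref{prop-CT} give
\[
e^{h\lambda_1(M_{A,B})}\le z_1\le e^{h\bld{\alpha}(C_{A,B})}\le z_d
\le e^{h\lambda_d(M_{A,B})},\qquad e^{h\bld{\alpha}(C_{A,B})}\ge q^2z_k .
\]
In particular, all $z_i$ are positive. Taking logarithms gives \eqref{C1} and
\eqref{C2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Only the statements about $q$ remain. If $n=k=d$, then $c_j=\binom dj$, and
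\eqref{q} becomes $(1+q)^d=2$. If $k=d$ and $n=Ld$ with $L\ge2$, then
\[
c_j\le\binom nj\binom{n-j}{d-1-j}=\binom n{d-1}\binom{d-1}j,\qquad
\binom n{d-1}\le\binom nd\le(eL)^d .
\]
Since $q\le1$, equation \eqref{q} implies $1\le(2eL)^d\,q^{(L-1)d}$.
\end{proof}

\section{Examples, Optimality, and Further Discussion}
\label{secEx}

The example used in \cite{L} to show that \eqref{old} can be far from equality is
\[
A=\begin{pmatrix}a&0\\0&b\end{pmatrix},\qquad
B_1=\begin{pmatrix}0&0\\ \sigma&0\end{pmatrix},\qquad a,b,\sigma\in\mathbb{R}.
\]
Take $n=k=2$, so that $q=\sqrt2-1$ and $H(z)=Y_2-2qzY_1-q^2z^2I$.

In discrete time let $a\ne0$, $b=0$, $h=1$, and $\beta=a^2+\sigma^2$. Then
$\bld{\rho}(D_{A,B})=a^2$ and $N(j)=\mathrm{diag}(a^{2j-2}\beta,0)$ for $j\ge1$.
The interval in \eqref{old} is $[0,\beta]$, and each Gelfand bound
$\lambda_2(N(j))^{1/j}$ tends to infinity with $\sigma$. By contrast,
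\[
\nu_2=\frac{(1+\sqrt2)\,a^2}{1+\sqrt{1+a^2/\beta}},
\]
and the interval in \eqref{two} lies in $[0.17\,a^2,\,1.21\,a^2]$ for every
$\sigma$.

In continuous time let $b=a$. Then $\bld{\alpha}(C_{A,B})=2a$, and the upper bound
in \eqref{old} is $2a+\sigma^2$. Here $P(t)=e^{2at}\mathrm{diag}(1+\sigma^2t,1)$ and
$H(e^{2ah}/q)=-2e^{4ah}I$. So $\mu_2<2a+h^{-1}\ln(1+\sqrt2)$ for every $\sigma$.

The next two families of examples are extremal.

\begin{proof}[Proof of Theorem~\ref{th-opt}{\rm(a)}]
For $\varepsilon>0$, give the space of polynomials of degree less than $d$ the
Hilbert norm
\[
\|p\|_\varepsilon^2=|p(0)|^2+\varepsilon\sum_{j=1}^{d-1}|p(j)|^2,
\]
and identify it with $\bC^d$ through an orthonormal basis. Let
$B_1=\dots=B_m=0$. Take $Ap=p(\cdot+1/h)$ in discrete time and $Ap=p'/h$ in
continuous time. Then $\bld{\rho}(D_{A,B})=1$ and $\bld{\alpha}(C_{A,B})=0$,
respectively. In both cases $p^*Y_jp=\|p(\cdot+j)\|_\varepsilon^2$, which tends to
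$|p(j)|^2$ as $\varepsilon\to0$.

Choose $p$ with $p(j)=(-1)^{d-1-j}q^{-j}$ for $0\le j<d$. By \eqref{Lag} and
\eqref{q}, $p(n)=q^{-n}$. Therefore
\[
\lim_{\varepsilon\to0}p^*H(z)p
=q^{-2n}\Big(1-\sum_{j=0}^{d-1}c_jq^{n-j}(q^2z)^{n-j}\Big),
\]
which is positive for $z<q^{-2}$. Hence $\liminf_{\varepsilon\to0}z_d\ge q^{-2}$,
and both lower bounds in \eqref{two} become equalities in the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-opt}{\rm(b)}]
We construct systems with identical second-moment matrices and different spectral
radii. Let $q=2^{1/d}-1$, let $\bld{e}_0,\dots,\bld{e}_{d-1}$ be the standard basis,
and put $\bld{w}=\sum_{j<d}\binom djq^{d-j}\bld{e}_j$. Define three matrices by
\begin{gather*}
F_\pm\bld{e}_j=\pm\bld{e}_{j+1},\qquad F_0\bld{e}_j=\bld{e}_{j+1}\qquad(j<d-1),\\
F_\pm\bld{e}_{d-1}=\bld{w},\qquad F_0\bld{e}_{d-1}=0 .
\end{gather*}
The matrix $F_+$ is column stochastic, and $F_0$ is nilpotent. Next,
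$F_-^j\bld{e}_0=(-1)^j\bld{e}_j$ for $j<d$ and $F_-^d\bld{e}_0=(-1)^{d-1}\bld{w}$.
So $\bld{e}_0$ is a cyclic vector of $F_-$, and $(F_--qI)^d\bld{e}_0=0$. Thus
\[
\bld{\rho}(F_+)=1,\qquad \bld{\rho}(F_-)=q,\qquad \bld{\rho}(F_0)=0 .
\]

Let $F$ be one of these matrices. For small $\varepsilon>0$, put
$\varepsilon_j=\varepsilon^{d+1-j}$, $0\le j\le d$, and
\[
\varphi(Y)=\frac{\sum_{j<d}\varepsilon_j\,\bld{e}_j^*Y\bld{e}_j}
{1+\sum_{j<d}\varepsilon_j},\qquad
\Theta(Y)=FYF^*+\varphi(Y)\big(\varepsilon^{-1}I-FF^*\big).
\]
Since $\varphi=O(\varepsilon^2)$, the map $\Theta$ tends to $Y\mapsto FYF^*$ as
$\varepsilon\to0$, and its spectral radius tends to $\bld{\rho}(F)^2$. For small
$\varepsilon$, the matrix $\varepsilon^{-1}I-FF^*$ is a sum of matrices of the form
$\bld{v}\bld{v}^*$, and
$(\bld{e}_j^*Y\bld{e}_j)\bld{v}\bld{v}^*=(\bld{v}\bld{e}_j^*)Y(\bld{v}\bld{e}_j^*)^*$.
So $\Theta(Y)=\sum_{i=0}^mR_iYR_i^*$ for suitable matrices $R_i$.

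Now put
\[
W_j=\bld{e}_j\bld{e}_j^*+\varepsilon_jI\quad(j<d),\qquad
W_d=F\bld{e}_{d-1}\bld{e}_{d-1}^*F^*+\varepsilon_dI .
\]
For $j<d$ we have $\varphi(W_j)=\varepsilon_j$, and hence
\[
\Theta(W_j)=F\bld{e}_j\bld{e}_j^*F^*+\varepsilon_{j+1}I=W_{j+1}.
\]
Define $B_i=W_0^{1/2}R_i^*W_0^{-1/2}$ and $A=B_0$. Then
$\Phi^\dagger(Y)=W_0^{-1/2}\,\Theta\big(W_0^{1/2}YW_0^{1/2}\big)W_0^{-1/2}$. So
$\bld{\rho}(D_{A,B})$ is the spectral radius of $\Theta$, and
\[
N(j)=W_0^{-1/2}W_jW_0^{-1/2},\qquad 0\le j\le d .
\]

Denote the spectral radii of the three systems by $\rho_+$, $\rho_-$, $\rho_0$; they
tend to $1$, $q^2$, $0$. The systems built from $F_+$ and $F_-$ have the same
$N(1),\dots,N(d)$. If $\ell=d$, they have the same value of $f$, so
$\kappa\rho_+\le\kappa f\le\rho_-$, and $\kappa\le q^2$ in the limit. The systems
built from $F_+$ and $F_0$ have the same $N(1),\dots,N(d-1)$. If $\ell<d$, then
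$\kappa\rho_+\le\rho_0$, and $\kappa=0$ in the limit.
\end{proof}

To compare \eqref{two} with the bound of Morris, let $d\ge2$, and let $\Sigma_j$ be
the sum of $|B_{i_1}\cdots B_{i_j}|^2$ over all indices $0\le i_1,\dots,i_j\le m$.
For real matrices, \cite[Theorem 1.2]{Mo} with exponent $2$ states that
\[
\bld{\rho}(D_{A,B})\ge d^{-2d-4}\,\Sigma_d/\Sigma_1^{d-1}.
\]
Take $n=k=d$, $h=1$, and $\beta=\lambda_d(N_{A,B})$. From $H(\nu_d)\le0$,
$N(j)\le\beta^jI$, and $\nu_d\le\beta$ we get $N(d)\le\nu_d\beta^{d-1}I$. Since
$\Sigma_d\le\tr N(d)$, $\beta\le \Sigma_1$, and $q\ge d^{-1}\ln2$,
\[
q^2\nu_d\ge(\ln2)^2\,d^{-3}\,\Sigma_d/\Sigma_1^{d-1}
\ge d^{-2d-4}\,\Sigma_d/\Sigma_1^{d-1}.
\]
The gain is not only in the constant. Add a zero row and a zero column to the
matrices of the first example, with $b=0$. Then $d=3$, and
$\Sigma_3/\Sigma_1^2=a^4/(a^2+\sigma^2)$ tends to $0$ as $\sigma\to\infty$, whereas
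$q^2\nu_3\ge q^2a^2$.

Proposition~\ref{prop-CH} also extends an extremal theorem from one matrix to
stochastic Kronecker sums. For $0<s<1$, let $S_{k,s}$ be the restriction of the
backward shift on $\ell^2$ to the $k$-dimensional space of sequences
$(s^jp(j))_{j\ge0}$, where $p$ is a polynomial of degree less than $k$. It is a
contraction with spectral radius $s$. Pt\'ak \cite{Pt} proved that $S_{d,s}$
maximizes $|A^d|$ among $d$-by-$d$ contractions $A$ with $\bld{\rho}(A)\le s$. With
\eqref{CH} in place of the Cayley--Hamilton theorem, his idea of comparing
sequences shows that noise cannot raise this maximum.

\begin{proposition}
If $N_{A,B}\le I$ and $\bld{\rho}(D_{A,B})\le s^2$, where $0<s<1$, then
\[
\lambda_k\big(N(k)\big)\le|S_{k,s}^k|^2,\qquad 1\le k\le d .
\]
Equality holds for $k=d$, $A=S_{d,s}$, and $B_1=\dots=B_m=0$.
\end{proposition}

\begin{proof}
Let $V$ be spanned by eigenvectors of $N(k)$ for its $d-k+1$ largest eigenvalues.
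Apply Proposition~\ref{prop-CH} with $Y=I-N(1)$, so that
$r(j)=\tr\big(X(N(j)-N(j+1))\big)$. Since $N(j)\to0$,
\[
\sum_{j\ge0}r(j)=1,\qquad
\tau:=\sum_{j\ge k}r(j)=\tr\big(XN(k)\big)\ge\lambda_k\big(N(k)\big).
\]
Choose $p$ of degree less than $k$ so that the sequence $\bld{x}=(s^jp(j))_{j\ge0}$
has $x_j=(-1)^{k-1-j}\sqrt{r(j)}$ for $j<k$. By \eqref{Lag} and \eqref{CH},
$x_n\ge\sqrt{r(n)}$ for all $n\ge k$. So $\tau':=|S_{k,s}^k\bld{x}|^2\ge\tau$, while
$|\bld{x}|^2=1-\tau+\tau'$. As $\tau\le 1$, it follows that
\[
|S_{k,s}^k|^2\ge\frac{\tau'}{1-\tau+\tau'}\ge\tau .
\]
In the stated case of equality, $N(d)=(A^d)^*A^d$, whose largest eigenvalue is
$|S_{d,s}^d|^2$.
\end{proof}

Optimality among all possible estimates has been proved here only in discrete time
and for the data $N(1),\dots,N(d)$. For longer sequences, and in continuous time,
Theorem~\ref{th-opt}(a) shows that the constants in \eqref{two} are exact, but it
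does not exclude more accurate estimates of a different form.

\end{document}
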